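# Decidable Shapes of Conjunctive Visibly-Pushdown Path Queries over ALC Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailment of conjunctive queries with visibly-pushdown path atoms over $\mathcal{ALC}$-TBoxes is known to be undecidable. We ask which query shapes are responsible. The shape of a query is its directed multigraph, with every arc marked as regular or visibly-pushdown. For one-way queries over a common pushdown alphabet we give a complete answer. There is a single obstruction, which we call a *slingshot*.

Every shape with a slingshot carries a fixed query whose entailment over $\mathcal{ALC}$-TBoxes is undecidable. Four variables and two non-regular atoms are enough. For every other shape the problem is 2ExpTime-complete or ExpTime-complete, and we say which. Slingshot-free queries include all acyclic queries and all queries with one non-regular atom. When the shape is part of the input, their entailment is 3ExpTime-complete, over $\mathcal{ALC}$ knowledge bases as well as over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes. In the latter case hardness holds already for regular queries, which corrects a published 2ExpTime bound.

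## 1. Introduction

Path queries navigate graph-structured data, and a description-logic ontology supplies knowledge that the data leaves implicit. For regular paths this combination is well understood: entailment of conjunctive regular path queries over $\mathcal{ALC}$ ontologies is 2ExpTime-complete [CEO14, OŠ14]. A regular language, however, cannot say that two parts of a path are equally long, or that calls match returns. Visibly-pushdown languages (VPLs) [AM09] can, and they retain the usual closure properties.

Two results made VPLs look promising for ontology-mediated querying. Löding, Lutz and Serre [LLS07] proved that $\mathcal{ALC}_{\mathsf{vpl}}$, the extension of $\mathcal{ALC}$ with visibly-pushdown path expressions, is decidable. Lange and Lozes [LL15] showed that conjunctive queries with such atoms can be evaluated over databases. Bednarczyk [Bed24, Sec. 5] discovered that the two results do not combine: entailment over $\mathcal{ALC}$-TBoxes is undecidable for a query with twelve variables and four atoms that use $r^\#s^\#:=\{r^ns^n\mid n\in\mathbb N\}$. He also identified two decidable cases, namely single atoms and purely regular queries. To our knowledge, the ground between these cases has not been explored.

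**Our motivation and our contribution.** We ask *where* in a query non-regular atoms may safely be placed. Counting them does not settle this, and neither does treewidth. There are safe shapes with arbitrarily many non-regular atoms and arbitrarily large treewidth, while a cycle of length four can be unsafe.

For a connected query the criterion is as follows. Split the variables into two connected parts so that all atoms between them point the same way. The shape is safe exactly when, for every such split, the targets of any two crossing non-regular atoms reach a common variable. A violation is a *slingshot*.

- Section 3 shows that every slingshot causes undecidability over $\mathcal{ALC}$-TBoxes, with $r^\#s^\#$ as the only non-regular language.
- Section 4 shows that unions of slingshot-free queries have decidable entailment over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes and over $\mathcal{ALC}$ knowledge bases.
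- Section 5 provides matching lower bounds. It classifies every shape as undecidable, 2ExpTime-complete or ExpTime-complete over $\mathcal{ALC}$-TBoxes (Theorem 5.4). It also shows that positive regular path queries over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes are 3ExpTime-complete, and not 2ExpTime-complete as stated in [Bed24].

Throughout, there are no inverse roles, all VPLs share one partition of the alphabet, and models may be infinite.

The closest classification we know is Figueira's [Fig20]. He separates PSpace from ExpSpace for containment of regular queries by the size of minimal edge cuts. Our criterion also inspects minimal cuts, but it depends on orientation and on the types of atoms, and it concerns decidability.

## 2. Preliminaries

We assume the basics of $\mathcal{ALC}$ [BHLS17] and write $\mathbb Z_N$ for $\{0,\dots,N-1\}$. A knowledge base consists of a TBox and an ABox with assertions $C(a)$ and $r(a,b)$.

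**The logic $\mathcal{ALC}_{\mathsf{vpl}}$.** Role names are partitioned once and for all into *call*, *return* and *internal* letters. Each concept name $A$ gives a further internal letter, the *test* $A?$. A word labels a path in an interpretation if its role letters traverse edges and its tests hold at the current element. An *$L$-path* is a path labelled by a word of $L$.

A visibly-pushdown automaton (VPA) is a nondeterministic automaton that pushes one symbol on a call, pops one on a return, and ignores the stack otherwise. On an empty stack, a return reads the bottom marker $\lhd$ and leaves it in place. Acceptance is by final state. The logic $\mathcal{ALC}_{\mathsf{vpl}}$ adds concepts $\exists L.C$ and $\forall L.C$, where $L$ is given by a VPA.

**Fact 2.1.** Satisfiability of a concept with respect to a TBox is 2ExpTime-complete for $\mathcal{ALC}_{\mathsf{vpl}}$ ([LLS07, Thms. 18–19], after internalising the TBox). For $\mathcal{ALC}$ it is ExpTime-complete [BHLS17].

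**Queries.** A *query* is an existentially closed conjunction of concept atoms $A(x)$ and binary atoms $L(x,y)$. A binary atom asks for an $L$-path from $x$ to $y$. It is *thin* if $L$ is given by an NFA and *thick* if $L$ is given by a VPA. A satisfying assignment is a *match*.

We identify a union of queries with its set $Q$ of disjuncts. An interpretation *avoids* $Q$ if no disjunct has a match. We write $\mathcal T\models Q$ if no model of $\mathcal T$ avoids $Q$, and likewise for knowledge bases.

**Trees.** Let $\Sigma$ be the set of role names in the input. A *tree* is an interpretation whose role edges form a rooted tree directed away from the root, each edge carrying exactly one role from $\Sigma$. Unravelling an interpretation from an element gives a tree that maps homomorphically into it, and this map preserves and reflects all $\mathcal{ALC}_{\mathsf{vpl}}$-concepts over $\Sigma$. Hence $\mathcal T\not\models Q$ if and only if some tree model of $\mathcal T$ avoids $Q$ (cf. [Bed24, Cor. 2.2]).

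**Shapes and slingshots.** A *shape* is a finite non-empty directed multigraph whose arcs are marked thin or thick. The shape of a query has the variables as vertices and one arc for each binary atom. Concept atoms are not recorded, and a thick arc may carry a language that happens to be regular.

A vertex *reaches* another if a directed path, possibly empty, leads there. A set of vertices is *closed* if no arc leaves it. Two vertices are *connected in $X$* if a path inside $X$ joins them when directions are ignored.

**Definition 2.2.** A *slingshot* in a shape with vertex set $V$ is a triple $(D,e_1,e_2)$, where $D$ is closed and $e_i=(x_i,y_i)$ are thick arcs from $V\setminus D$ to $D$, such that:

- **(Handle)** $x_1$ and $x_2$ are connected in $V\setminus D$;
- **(Band)** $y_1$ and $y_2$ are connected in $D$;
- **(Prongs)** no vertex is reached by both $y_1$ and $y_2$.

In a connected shape we may also require both sides to be connected, as in the introduction. Indeed, let $U$ be the component of $x_1$ in $V\setminus D$, and replace $D$ by the component of $y_1$ in $V\setminus U$.

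**Example 2.3.** Take the arcs $x\to y_1$, $x\to y_2$, $z\to y_1$, $z\to y_2$, and make exactly two of them thick. If the thick arcs have the same source, say $x$, then $D=\{z,y_1,y_2\}$ gives a slingshot. If they have the same target, (Prongs) fails. If they are disjoint, (Band) fails.

**Observation 2.4.** A shape is slingshot-free in each of the following cases:

1. it has at most one thick arc;
2. no two thick arcs lie on a common undirected cycle;
3. some vertex is reached by all vertices;
4. it has at most three vertices.

*Proof.* In a slingshot, $e_1\ne e_2$ by (Prongs), and these arcs form a cycle with the paths from (Handle) and (Band). Case 3 contradicts (Prongs). Finally, $y_1$ and $y_2$ are distinct and non-adjacent, so $D$ has a third vertex, and $x_1$ is a fourth. ∎

## 3. Negative results I: Every slingshot is undecidable

Fix a call letter $r$ and a return letter $s$. We start with the smallest slingshot:

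$$q_\diamond:=\ r^\#s^\#(x,y_1)\wedge r^\#s^\#(x,y_2)\wedge s^*(z,y_1)\wedge rs^*(z,y_2)\wedge A(y_1)\wedge B(y_2).$$

A match is *aligned* if an $r^*$-path leads from $x$ to $z$. Picture an $r$-path with an $s$-column growing from each element. Then $z$ selects two neighbouring columns, and $x$ selects one element in each. Comparing columns with $r^\#s^\#$, and encoding tiles by positions to avoid disjunction, are ideas from [Bed24, Sec. 5]. We make a single comparison do both jobs.

A *domino system* $\mathcal D$ has tiles $\mathbb Z_N$ and relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathbb Z_N^2$. It *tiles the plane* if some $f\colon\mathbb Z^2\to\mathbb Z_N$ satisfies $(f(j,b),f(j+1,b))\in\mathrm{Hor}$ and $(f(j,b),f(j,b+1))\in\mathrm{Ver}$ everywhere. This property is undecidable [Ber66]. By compactness, it holds whenever $\mathcal D$ tiles arbitrarily large squares.

A *type* is a triple $(k,t,u)\in\mathbb Z_N^3$ with $(u,t)\in\mathrm{Hor}$. It records an *offset* $k$, a tile $t$, and the tile $u$ expected on the left. The TBox $\mathcal T_{\mathcal D}$ has a concept name for each type and the following axioms. All subscripts range over types, and offsets are taken modulo $N$.

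$$\begin{aligned}
\top&\sqsubseteq\textstyle\bigsqcup_{k,t,u} C_{k,t,u}, &
C_{k,t,u}&\sqsubseteq\exists r.\textstyle\bigsqcup_{t',u'}C_{k+1,t',u'},\\
C_{k,t,u}&\sqsubseteq\exists s.C_{k-1,t,u}\quad(k>0), &
C_{0,t,u}&\sqsubseteq\exists s.\textstyle\bigsqcup_{t',u':\,(t',t)\in\mathrm{Ver}}C_{N-1,t',u'},\\
C_{k,t,u}&\sqsubseteq A\quad(k=t), &
C_{k,t,u}&\sqsubseteq B\quad(k\neq u).
\end{aligned}$$

**Lemma 3.1.** If $\mathcal D$ tiles the plane, then some model of $\mathcal T_{\mathcal D}$ avoids $q_\diamond$.

*Proof.* Let $f$ be a tiling. Take the domain $\mathbb Z^2$, with $r$-edges $(j,m)\to(j+1,m)$ and $s$-edges $(j,m)\to(j,m+1)$. Write $j-m=Nb+k$ with $k\in\mathbb Z_N$, and give $(j,m)$ the type $(k,f(j,b),f(j-1,b))$. Interpret $A$ and $B$ minimally. This is a model of $\mathcal T_{\mathcal D}$.

Suppose there is a match. The thin atoms put $y_1$ in some column $j$ and $y_2$ in column $j+1$. An $r^\#s^\#$-path preserves the difference of the coordinates, so $y_1$ and $y_2$ have the same $b$ and $k$. Now $A(y_1)$ says $k=f(j,b)$, while $B(y_2)$ says $k\ne f(j,b)$. ∎

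**Lemma 3.2.** If some model of $\mathcal T_{\mathcal D}$ has no aligned match of $q_\diamond$, then $\mathcal D$ tiles the plane.

*Proof.* Following $r$-successors, we find an element $d_{0,0}$ with a type of offset $0$. The axioms then let us choose an $r$-path $d_{0,0},d_{1,0},\dots$ and $s$-paths $d_{j,0},d_{j,1},\dots$, together with witnessing types. The type chosen for $d_{j,m}$ has offset $(j-m)\bmod N$.

Fix $b\ge0$ and $j\ge Nb+N-1$. The elements $d_{j,j-Nb-k}$, for $k\in\mathbb Z_N$, have types $(k,t,u)$ with the same $t$ and $u$. Denote these tiles by $f(j,b)$ and $g(j,b)$. Then $(g(j,b),f(j,b))\in\mathrm{Hor}$, and $(f(j,b-1),f(j,b))\in\mathrm{Ver}$ if $b\ge1$.

We claim that $g(j+1,b)=f(j,b)$. Put $k:=f(j,b)$ and $i:=Nb+k\le j$. Then $d_{j,j-i}$ is in $A$. If $g(j+1,b)\ne k$, then $d_{j+1,j+1-i}$ is in $B$, and

$$x\mapsto d_{i,0},\qquad z\mapsto d_{j,0},\qquad y_1\mapsto d_{j,j-i},\qquad y_2\mapsto d_{j+1,j+1-i}$$

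is an aligned match. This proves the claim. So $f$ is a correct tiling of its domain, which contains arbitrarily large squares. ∎

It remains to plant $q_\diamond$ in an arbitrary slingshot.

**Theorem 3.3.** For every shape $G$ with a slingshot there is a fixed query $q_G$ of shape $G$ whose entailment over $\mathcal{ALC}$-TBoxes is undecidable. It uses only the languages $\{\varepsilon\}$, $s^*$, $rs^*$, $(r+s)^*$ and $r^\#s^\#$.

*Proof.* Let $(D,e_1,e_2)$ be a slingshot, and let $Y_i$ be the set of vertices that $y_i$ reaches. The sets $Y_1,Y_2\subseteq D$ are closed and disjoint, so no arc joins them. Put $U:=V\setminus D$ and $M:=D\setminus(Y_1\cup Y_2)$.

The path given by (Band) contains a segment that leaves $Y_1$, runs through a non-empty part of $M$, and enters $Y_2$. As $Y_1$ and $Y_2$ are closed, its first arc $f_1$ points from $M$ into $Y_1$, and its last arc $f_2$ points from $M$ into $Y_2$. Define $q_G$ by adding $A(y_1)$ and $B(y_2)$ and labelling:

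- $e_1$ and $e_2$ with $r^\#s^\#$, $f_1$ with $s^*$, and $f_2$ with $rs^*$;
- every arc inside one of $U,M,Y_1,Y_2$ with $\{\varepsilon\}$;
- every other arc with $(r+s)^*$.

A match of $q_G$ identifies $x_1$ with $x_2$ by (Handle). It also identifies the sources of $f_1$ and $f_2$, and it is constant on each $Y_i$. Thus it yields a match of $q_\diamond$.

Conversely, take an aligned match of $q_\diamond$, and send $U,M,Y_1,Y_2$ to the images of $x,z,y_1,y_2$, respectively. Arcs between these four sets lead only from $U$ to $M$, from $U$ to $Y_i$, or from $M$ to $Y_i$. So this is a match of $q_G$.

By Lemmas 3.1 and 3.2, $\mathcal T_{\mathcal D}\not\models q_G$ if and only if $\mathcal D$ tiles the plane. ∎

## 4. Positive results: Life without slingshots

We compile the absence of matches into a TBox. A query that lies on one branch of a tree is handled by a single VPA. Any other query is cut at a well-chosen variable into pieces with fewer sinks. This resembles rolling-up for ordinary conjunctive queries (see [Lut08]). The new difficulty is that a thick atom cannot be cut, as its halves share an unbounded stack. Slingshot-freeness will let us keep every thick atom inside one piece.

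A query is *normal* if its shape is connected, slingshot-free, and has no directed cycles other than thin loops. In this section loops do not count when we speak of successors, sinks or acyclicity.

Over trees, it suffices to treat normal queries. A match in a tree is constant on each strongly connected component, so we merge each such component into one variable. This creates no slingshot, since the preimage of one would be a slingshot of the original shape. A loop can be satisfied in a tree only by a word of tests, so we replace its automaton by the NFA formed by its test transitions. Finally, an interpretation avoids a query if and only if it avoids one of its connected components. We try all ways of choosing one component from each disjunct.

### Queries with one sink

**Lemma 4.1.** For a normal query $q$ with one sink we can construct a VPA $\mathcal B_q$ such that a tree satisfies $q$ if and only if it contains an $L(\mathcal B_q)$-path. The construction takes exponential time, and polynomial time if the numbers of variables and binary atoms are bounded. If $q$ has no thick atom, then $\mathcal B_q$ is an NFA.

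*Proof.* Every variable reaches the sink, so every match lies on one downward path. We adapt the product construction of [AM09]. The automaton stores the set of variables *placed* so far. For each binary atom it stores whether the atom is waiting, running (and in which state), or stopped. It may:

- place a new variable, reading the tests for its concept atoms;
- start a waiting atom in an initial state, or stop a running atom in a final state;
- let one running atom read a test;
- let all running atoms read the same role letter.

The last move is allowed only if every atom $L(x,y)$ has been started exactly when $x$ has been placed, and stopped exactly when $y$ has been placed. The automaton accepts when all variables are placed and all atoms are stopped. Hence each atom runs precisely between the elements at which its variables are placed.

On a call, the automaton pushes a tuple with one entry for each thick atom. The entry is the symbol pushed by that atom if it is running, and $\lhd$ otherwise. On a return, each running thick atom reads its entry of the popped tuple, or $\lhd$ if the stack is empty. An atom runs during a single interval. So while it runs, its proper entries occupy the top of the stack and spell out its own stack.

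Accepting runs along paths therefore correspond to matches. Silent moves do not touch the stack and are eliminated as usual. The size bounds are those of a product. ∎

### Cutting a query

Let $q$ be normal with shape $G$ and at least two sinks. A variable is *shared* if it reaches two or more sinks. It is *$y$-private* if $y$ is the only sink it reaches. Successors of $y$-private variables are $y$-private, so by connectedness some variable is shared.

A *cut* of $q$ consists of three choices.

1. A shared variable $p$ with no shared successor. Let $S$ be the set of sinks that $p$ reaches.
2. For each $y\in S$, a closed set $D_y$ of $y$-private variables that contains every $y$-private successor of $p$. Put $Z:=\{p\}\cup\bigcup_{y\in S}D_y$ and $U:=V\setminus Z$.
3. For each thin atom from $U$ to $Z\setminus\{p\}$, a state of its NFA.

The sets $D_y$ are pairwise disjoint. Each receives an arc from $p$, and all its members reach $y$ inside it. Consequently $Z$ is closed and connected.

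The *cut query* is obtained from $q$ as follows.

- Every thin atom $L(x,v)$ from $U$ to $Z\setminus\{p\}$ is replaced by $L'(x,p)\wedge L''(p,v)$. Here $L'$ arises by making the chosen state the only final one, and $L''$ by making it the only initial one.
- We add $\Sigma^*(x,p)$ for every $x\in U$ with an arc into $Z$ in $G$.
- We add $\Sigma^*(p,v)$ for every $v\in Z\setminus\{p\}$.

All new atoms are thin.

**Lemma 4.2.** A tree satisfies $q$ if and only if it satisfies the cut query of some cut.

*Proof.* Every cut query implies $q$, since $L'L''\subseteq L$.

Conversely, let $\eta$ be a match of $q$. Choose a shared variable $p$ whose image has maximal depth. The image of a shared successor is at least as deep, so by acyclicity we may assume that $p$ has no shared successor. For $y\in S$, let $D_y$ consist of the $y$-private variables mapped to $\eta(p)$ or below it. These sets satisfy condition 2.

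Consider an arc from $x\in U$ to $v\in D_y$. Both $\eta(x)$ and $\eta(p)$ lie on the path from the root to $\eta(v)$. Suppose that $\eta(x)$ is strictly below $\eta(p)$. Then $x$ is not shared, by the choice of $p$. As $x$ reaches $y$, it is $y$-private, and so it belongs to $D_y$. This contradicts $x\in U$.

Hence the path from $\eta(x)$ to $\eta(v)$ passes through $\eta(p)$. If the atom is thin, choose a state that an accepting run assumes at $\eta(p)$. With these choices, $\eta$ is a match of the cut query. ∎

Here is the step that needs slingshot-freeness. *No connected component of $U$ sends thick arcs into two different sets $D_y$ and $D_{y'}$.* Indeed, two such arcs would form a slingshot with $Z$. (Handle) would hold by assumption, (Band) because $Z$ is connected, and (Prongs) because $D_y$ and $D_{y'}$ are closed and disjoint.

We can therefore partition $U$ into sets $U_y$ for $y\in S$, each a possibly empty union of components, so that every thick arc from $U$ to $D_y$ starts in $U_y$. Fix such a partition. The *piece* $q_y$ consists of those atoms of the cut query whose variables lie in $V_y:=U_y\cup\{p\}\cup D_y$. Every atom of the cut query belongs to a piece, and different pieces share only the variable $p$.

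**Lemma 4.3.** Every piece $q_y$ is normal and has fewer sinks than $q$.

*Proof.* Let $G_y$ be the shape of $q_y$. Put $Z_y:=\{p\}\cup D_y$, and let $E$ be the set of vertices of $U_y$ that have an arc into $Z$ in $G$. The construction gives the following facts.

- **(a)** $G$ and $G_y$ agree on $U_y$. In either graph, the arcs leaving $U_y$ start in $E$ and end in $Z$. In $G_y$, every vertex of $E$ has an arc to $p$.
- **(b)** In $G_y$ the set $Z_y$ is closed, $p$ has an arc to every vertex of $D_y$, and every vertex of $Z_y$ reaches $y$.
- **(c)** Every thick arc of $G_y$ is an arc of $G$.

As $G$ is connected, every component of $U_y$ meets $E$. So $G_y$ is connected. It is acyclic because new arcs respect the order $U_y$, $p$, $D_y$. Its sinks are $y$ and the sinks of $G$ in $U_y$. Since $|S|\ge2$, there are fewer of them than in $G$.

Suppose that $(D,e_1,e_2)$ is a slingshot in $G_y$, with $e_i=(x_i,y_i)$. We find a set $D'$ such that $(D',e_1,e_2)$ is a slingshot in $G$. We use one observation twice. Since $Z$ is connected in $G$, facts (a) and (b) show that an undirected path of $G_y$ can be re-routed in $G$ using only its own vertices and those of $Z$.

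*Case $p\in D$.* Then $Z_y\subseteq D$ by (b). Put $D':=D\cup Z$. This set is closed in $G$ by (a), and it contains neither $x_1$ nor $x_2$. The path for (Handle) lies in $U_y\setminus D$, so it survives in $G$. The path for (Band) can be re-routed inside $D'$.

For (Prongs), suppose that $y_1$ and $y_2$ both reach $w$ in $G$. If $w\notin Z$, then both directed paths stay in $U_y$, so they exist in $G_y$. If $w\in Z$, then each $y_i$ either lies in $Z_y$ or reaches $E$ inside $U_y$. In both situations it reaches $y$ in $G_y$. Either way, (Prongs) would fail in $G_y$.

*Case $p\notin D$.* Then $E\cap D=\emptyset$ by (a). Hence no arc of $G_y$ inside $D$ joins $U_y$ to $D_y$. By (Band), the vertices $y_1,y_2$ are both in $D_y$ or both in $U_y$. The first option violates (Prongs), by (b). So $y_1,y_2\in U_y$.

Put $D':=D\cap U_y$. It avoids $E$, so its vertices have the same outgoing arcs in $G$ as in $G_y$. Thus $D'$ is closed in $G$, and (Band) and (Prongs) carry over. The path for (Handle) can be re-routed through $Z$, which is disjoint from $D'$.

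In both cases $G$ has a slingshot, a contradiction. ∎

### From queries to TBoxes

For each cut $\kappa$ of $q$ and each of its pieces $q_{\kappa,y}$, take a fresh concept name $X_{\kappa,y}$. Write $p_\kappa$ for the variable chosen in $\kappa$.

**Lemma 4.4.** A tree avoids $q$ if and only if the fresh names can be interpreted in it so that, for every cut $\kappa$, it satisfies $\top\sqsubseteq\bigsqcup_yX_{\kappa,y}$ and avoids all the queries $q_{\kappa,y}\wedge X_{\kappa,y}(p_\kappa)$.

*Proof.* Pieces share only $p_\kappa$. So the cut query has a match with $p_\kappa\mapsto d$ if and only if every piece has one.

If the tree avoids $q$, let $X_{\kappa,y}$ consist of the elements $d$ for which $q_{\kappa,y}$ has no such match. By Lemma 4.2 these sets cover the domain. Conversely, a match of $q$ yields a match of some cut query. The image of $p_\kappa$ lies in some $X_{\kappa,y}$, so one of the listed queries has a match. ∎

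**Proposition 4.5.** Let $Q$ be a finite set of normal queries, each of size at most $m$, where also $|\Sigma|\le m$. In time $|Q|\cdot2^{m^{O(1)}}$ we can construct an $\mathcal{ALC}_{\mathsf{vpl}}$-TBox $\mathcal T_Q$ with the following property. A tree avoids $Q$ if and only if it becomes a model of $\mathcal T_Q$ under some interpretation of the fresh concept names.

For a single query of fixed shape, the time is polynomial. If there are no thick atoms, $\mathcal T_Q$ can be taken in $\mathcal{ALC}$.

*Proof.* Apply Lemma 4.4 repeatedly, collecting its axioms. By Lemma 4.3, after at most $m$ rounds all queries have one sink. For each of them add $\top\sqsubseteq\forall L(\mathcal B_q).\bot$. Correctness follows from Lemmas 4.1 and 4.4.

A generated query has at most $m$ variables and $2m$ concept atoms, and its thick atoms come from the original query. Each thin atom uses $\Sigma^*$, or an original NFA in which the initial or final set may have been replaced by a singleton. After deleting repeated thin atoms, the query therefore has size polynomial in $m$. So it has $2^{m^{O(1)}}$ cuts, which gives the general bound.

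For a fixed shape, the numbers of rounds, variables and binary atoms are bounded by constants. Then there are polynomially many cuts, and the automata $\mathcal B_q$ have polynomial size.

If $\mathcal B_q$ is an NFA, we replace its axiom by $\mathcal{ALC}$ axioms with a fresh name $Y_c$ for each state $c$. We use $\top\sqsubseteq Y_c$ for initial states and $Y_c\sqsubseteq\bot$ for final ones. Transitions give $Y_c\sqsubseteq\forall r.Y_{c'}$ or $Y_c\sqcap A\sqsubseteq Y_{c'}$. ∎

By unravelling, $\mathcal T\not\models Q$ holds if and only if $\mathcal T\cup\mathcal T_Q$ is satisfiable. The choice of components adds a constant factor for a single query of fixed shape. For exponentially many disjuncts it adds at most a doubly-exponential factor. Fact 2.1 now gives:

**Theorem 4.6.** Entailment of unions of slingshot-free queries over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes is in 3ExpTime. This remains true for exponentially many disjuncts of polynomial size. For queries of a fixed slingshot-free shape it is in 2ExpTime. It is in ExpTime if, in addition, the TBox is in $\mathcal{ALC}$ and every thick arc lies on a directed cycle.

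For $\mathcal{ALC}$, adding an ABox does not move the boundary.

**Theorem 4.7.** Entailment of unions of slingshot-free queries over $\mathcal{ALC}$ knowledge bases is in 3ExpTime.

*Proof.* Let the input be $(\mathcal A,\mathcal T)$ and $Q$, where we may assume that $\mathcal A$ is non-empty. Let $\mathrm{cl}$ contain the subconcepts of the knowledge base and the concept names of $Q$. We try all *typings*. A typing assigns to each individual $a$ a set $\mathrm{tp}(a)\subseteq\mathrm{cl}$ such that:

- $C\in\mathrm{tp}(a)$ whenever $C(a)\in\mathcal A$;
- $\exists r.C\in\mathrm{tp}(a)$ whenever $\exists r.C\in\mathrm{cl}$, $r(a,b)\in\mathcal A$ and $C\in\mathrm{tp}(b)$.

A *forest* consists of disjoint tree models $\mathcal I_a$ of $\mathcal T$, whose roots $a$ satisfy exactly the concepts $\mathrm{tp}(a)$ from $\mathrm{cl}$, with the role assertions of $\mathcal A$ as extra edges. By induction on concepts, the extra edges affect no concept in $\mathrm{cl}$. So every forest is a model. Conversely, unravelling a model at every individual gives a forest that maps homomorphically into it. It therefore suffices to look for a forest that avoids $Q$.

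A *placement* of a disjunct $q$ sends each variable to an individual or to a tree, so that the variables sent to any one tree form a closed set. It is *live* if all atoms among the individuals hold. This is a pushdown reachability question about $\mathcal A$ and $\mathrm{tp}$.

Consider an atom $L(x,v)$ with $x$ sent to an individual $b$ and $v$ sent to $\mathcal I_a$. Let $L'$ contain the words $w$ such that $uw\in L$ for some $u$ labelling an ABox path from $b$ to $a$. This quotient has a VPA of polynomial size (cf. [OS17]). Indeed, for each state, the stacks reachable in it after such a word $u$ are accepted, top first, by an NFA computable in polynomial time [EHRS00]. We trim these NFAs. The VPA for $L'$ guesses the state and continues the simulation. Whenever it pops its own empty stack, it obtains the next symbol from a transition of the NFA, until it meets $\lhd$.

Let $q_a$ consist of the atoms among the variables sent to $\mathcal I_a$, together with $\mathrm{Root}(x')\wedge L'(x',v)$ for each entering atom as above. Here $x'$ is a fresh variable for each atom, and the fresh name $\mathrm{Root}$ marks roots. The new arcs lie on no undirected cycle, and the old variables form a closed set of $q$. Hence a slingshot of $q_a$ would give one of $q$, so $q_a$ is slingshot-free.

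The forest satisfies $q$ if and only if, for some live placement, every $\mathcal I_a$ satisfies $q_a$. We try all ways of selecting, for each of the exponentially many live placements, one non-empty $q_a$ to be avoided. For each $a$, it remains to find a tree model of $\mathcal T$ that avoids the selected queries and whose root has type $\mathrm{tp}(a)$ and satisfies $\mathrm{Root}$. Other elements of $\mathrm{Root}$ can be removed without creating matches. After normalising the queries, Proposition 4.5 turns this into a satisfiability test of exponential size. ∎

## 5. Negative results II: The price of a stack

The third exponential is unavoidable. The same phenomenon occurs in pushdown games with LTL objectives [LMS04]. We compare tape cells by parallel regular atoms, as in [CDLV00], and rely on the following theorem.

**Fact 5.1** ([LLS84]). For $s(n)\ge\log n$, alternating machines with a stack and a work tape of size $s(n)$ accept exactly the languages in $\bigcup_{c>0}\mathrm{DTime}(2^{2^{c\cdot s(n)}})$.

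Polynomial work space thus gives 2ExpTime, and exponential work space gives 3ExpTime.

We use a normal form in which the work tape is a queue of length $2^n$. A configuration of a *queue machine* $\mathcal M$ consists of a control state, the queue and a stack. Initially the state is $c_0$, the queue is blank and the stack is empty. In state $c$, the machine removes the first letter $a$ of the queue and appends a letter $\mathrm{out}(c,a)$. It then executes the instruction assigned to $(c,a)$, which is one of those in the table below. It never pops an empty stack. A configuration is *accepting* if it has a finite accepting computation tree, and its *rank* is the least height of such a tree.

A fixed machine from Fact 5.1 and an input word are converted into a queue machine in polynomial time. The input and its head position go into the control state. The work tape, with its head marked, is rotated through the queue to simulate each step. A bottom marker is pushed first, and rejection becomes an endless loop. Hence acceptance is 3ExpTime-hard when $n$ is given in unary, and 2ExpTime-hard when $2^n$ is given in unary.

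For each stack symbol $\gamma$, take a call role $\mathit{push}_\gamma$ and a return role $\mathit{pop}_\gamma$. Take also internal roles $\mathit{nop}$, $\mathit{aux}$ and $\mathit{end}$. Let $P$ consist of $\mathit{nop}$ and all push and pop roles. A model of our TBox will describe a strategy for refuting acceptance, so the two kinds of branching are dualised.

| Instruction for $(c,a)$ | Concept $\mathrm{Next}_{c,a}$ |
|---|---|
| accept | $\bot$ |
| go existentially to $c'$ or $c''$ | $\exists\mathit{nop}.\mathrm{St}_{c'}\sqcap\exists\mathit{nop}.\mathrm{St}_{c''}$ |
| go universally to $c'$ and $c''$ | $\exists\mathit{nop}.\mathrm{St}_{c'}\sqcup\exists\mathit{nop}.\mathrm{St}_{c''}$ |
| push $\gamma$ and go to $c'$ | $\exists\mathit{push}_\gamma.\mathrm{St}_{c'}$ |
| pop the top symbol $\gamma$ and go to $c_\gamma$ | $\bigsqcup_\gamma\exists\mathit{pop}_\gamma.\mathrm{St}_{c_\gamma}$ |

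The $\mathcal{ALC}$-TBox $\mathcal T_{\mathcal M}$ contains the standard axioms making $\mathrm{Bit}_1,\dots,\mathrm{Bit}_n$ a counter that increases by one, modulo $2^n$, along every $P$-edge. The name $\mathrm{Zero}$ marks the value $0$, and overlined names denote complements. The remaining axioms are:

$$\begin{aligned}
\top&\sqsubseteq\exists\mathit{aux}.(\mathrm{St}_{c_0}\sqcap\mathrm{Zero}\sqcap\mathrm{First}),\\
\mathrm{First}&\sqsubseteq\forall\pi.(\mathrm{Zero}\sqcup\mathrm{First})\qquad(\pi\in P),\\
\mathrm{First}\sqcap\mathrm{Rd}_a&\sqsubseteq\bot\qquad(a\text{ not blank}),\\
\mathrm{St}_c&\sqsubseteq\exists\mathit{end}.\top\sqcap\textstyle\bigsqcup_a\big(\mathrm{Rd}_a\sqcap\mathrm{Wr}_{\mathrm{out}(c,a)}\sqcap\mathrm{Next}_{c,a}\big).
\end{aligned}$$

A model can cheat in two ways. A *queue error* is a $P^{2^n}$-path from $\mathrm{Wr}_a$ to $\mathrm{Rd}_b$ with $a\ne b$. A *stack error* is an $L_{\mathrm{st}}$-path, where

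$$L_{\mathrm{st}}:=\{\mathit{push}_\gamma\,w\,\mathit{pop}_\delta\,\mathit{end}\mid\gamma\ne\delta,\ w\in P^*\text{ well-matched}\}.$$

Here "well-matched" means that calls and returns pair off like brackets, regardless of their subscripts. The language $L_{\mathrm{st}}$ has a VPA of polynomial size.

**Lemma 5.2.** If $\mathcal M$ accepts, every model of $\mathcal T_{\mathcal M}$ contains an error. Otherwise there is a model $\mathcal J$ without errors in which the $P$-edges form a tree. Moreover, all $\mathit{end}$-edges of $\mathcal J$ lead from this tree to a single element $\omega$ outside it.

*Proof.* Suppose that $\mathcal M$ accepts and that some model has no error. Choose $d_0$ in $\mathrm{St}_{c_0}\sqcap\mathrm{Zero}\sqcap\mathrm{First}$. We extend $d_0$ to a $P$-path $d_0,d_1,\dots$ that follows a run through accepting configurations of strictly decreasing rank. We maintain that $d_j$ carries the $j$-th state, that earlier elements carry the letters written at their steps, and that the edges name the stack operations of the run.

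If the current state is $c$, the last axiom puts $d_j$ in $\mathrm{Rd}_a\sqcap\mathrm{Wr}_{\mathrm{out}(c,a)}\sqcap\mathrm{Next}_{c,a}$ for some $a$. This $a$ is the letter that the run actually reads. For $j<2^n$ both are blank, because $d_j$ is in $\mathrm{First}$. For $j\ge2^n$ the run reads the letter written at step $j-2^n$, and there is no queue error.

At an existential instruction both successors are available, and we take one that is accepting with smaller rank. At a universal instruction we take whichever the model offers. A push is immediate. At a pop, the model offers a $\mathit{pop}_\gamma$-successor in $\mathrm{St}_{c_\gamma}$, which has an $\mathit{end}$-successor. The symbol $\gamma$ is the true top of the stack, since otherwise a stack error starts at the matching push. As ranks decrease, we eventually meet the instruction *accept*, whose concept is $\bot$. This is a contradiction.

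If $\mathcal M$ does not accept, let $\mathcal J$ consist of $\omega$ and all finite runs from the initial configuration that visit only non-accepting configurations. Join each run to its one-step extensions by the appropriate role of $P$. Label each run truthfully with its state, the letters it is about to read and write, and its number of steps modulo $2^n$. Put it in $\mathrm{First}$ if it has fewer than $2^n$ steps. Give $\omega$ the counter value $0$ and no other labels. Add $\mathit{end}$-edges from all runs to $\omega$, and $\mathit{aux}$-edges from all elements to the empty run.

A non-accepting existential configuration has only non-accepting successors, and every other non-accepting configuration has at least one. So $\mathcal J$ is a model, and it has no errors. ∎

**Theorem 5.3.** Entailment is 3ExpTime-hard for two-variable queries in each of the following settings:

1. over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes, with thin atoms only;
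2. over $\mathcal{ALC}$-TBoxes, with exactly one thick atom.

Consequently, entailment of slingshot-free queries is 3ExpTime-complete over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes and over $\mathcal{ALC}$ knowledge bases.

*Proof.* Consider the regular languages

$$\begin{aligned}
K_i&:=\mathrm{Bit}_i?\,P^*\,\mathrm{Bit}_i?+\overline{\mathrm{Bit}}_i?\,P^*\,\overline{\mathrm{Bit}}_i?\qquad(1\le i\le n),\\
K_{n+1}&:=(P\,\overline{\mathrm{Zero}}?)^*\,P\,\mathrm{Zero}?\,(P\,\overline{\mathrm{Zero}}?)^*,\\
K_{n+2}&:=\textstyle\bigcup_{a\ne b}\mathrm{Wr}_a?\,P^*\,\mathrm{Rd}_b?,
\end{aligned}$$

and let $q_1:=\bigwedge_{i=1}^{n+2}K_i(x,y)$. In any model of $\mathcal T_{\mathcal M}$, a queue error gives a match of $q_1$. Conversely, in $\mathcal J$ all atoms of a match speak about the same $P$-path. Its ends have equal counter values and it enters $\mathrm{Zero}$ exactly once. So it has length $2^n$ and is a queue error. By Lemma 5.2, $\mathcal M$ accepts if and only if $\mathcal T_{\mathcal M}\cup\{\top\sqsubseteq\forall L_{\mathrm{st}}.\bot\}\models q_1$. This proves item 1.

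For item 2, take

$$q_2:=(P^*+L_{\mathrm{st}})(x,y)\wedge\bigwedge_{i=1}^{n+2}(K_i+P^*\mathit{end})(x,y).$$

An error of either kind gives a match of $q_2$. Conversely, consider a match in $\mathcal J$. If $y$ is not mapped to $\omega$, no word ending in $\mathit{end}$ is used, and we have a match of $q_1$. If $y$ is mapped to $\omega$, the atom with index $n+1$ must use $P^*\mathit{end}$. Then $x$ is not mapped to $\omega$, so the thick atom must use $L_{\mathrm{st}}$. Both cases exhibit an error in $\mathcal J$. Hence $\mathcal M$ accepts if and only if $\mathcal T_{\mathcal M}\models q_2$.

The last claim follows from Observation 2.4 and Theorems 4.6 and 4.7. ∎

**A correction.** The last corollary of [Bed24, Sec. 5] states that entailment of positive conjunctive regular path queries over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes is 2ExpTime-complete. By item 1 above and the time hierarchy theorem, that upper bound cannot hold. Its proof sketch takes the tree automaton for the negated query to be singly exponential, and this appears to be where one exponential is lost. The problem is 3ExpTime-complete: disjunctive normal form gives exponentially many thin queries of polynomial size, so Theorem 4.6 applies. The undecidability results of [Bed24] are not affected.

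We can now classify all shapes.

**Theorem 5.4.** Let $G$ be a shape. Entailment of queries of shape $G$ over $\mathcal{ALC}$-TBoxes is:

1. undecidable, if $G$ has a slingshot;
2. 2ExpTime-complete, if $G$ has no slingshot and some thick arc lies on no directed cycle;
3. ExpTime-complete, if every thick arc lies on a directed cycle.

*Proof.* The cases are exclusive, because an arc entering a closed set lies on no directed cycle. Item 1 is Theorem 3.3, and the upper bounds are in Theorem 4.6.

For hardness in item 3, take any query of shape $G$ that contains $A(x)$ for a fresh name $A$. A TBox entails it exactly when the TBox is unsatisfiable.

For hardness in item 2, let $2^n$ be given in unary. Then

$$L:=L_{\mathrm{st}}\cup\bigcup_{a\ne b}\mathrm{Wr}_a?\,P^{2^n}\,\mathrm{Rd}_b?$$

has a VPA of polynomial size, and its paths are precisely the errors. Let $e=(x,y)$ be a thick arc on no directed cycle, and let $D$ be the set of vertices that $y$ reaches. Then $D$ is closed and $x\notin D$. Label $e$ with $L$, the other arcs entering $D$ with $(P+\mathit{end})^*$, and all remaining arcs with $\{\varepsilon\}$.

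Every match contains an $L$-path. Conversely, an $L$-path from $d$ to $d'$ gives a match that sends $D$ to $d'$ and everything else to $d$. By Lemma 5.2, $\mathcal T_{\mathcal M}$ entails this query if and only if $\mathcal M$ accepts. ∎

## 6. Conclusions

We determined which shapes of one-way conjunctive visibly-pushdown queries have decidable entailment over $\mathcal{ALC}$ ontologies. One non-regular atom is always safe, and so are three variables. Two non-regular atoms on four variables can already be unsafe. In every shape, the only cause of undecidability is a slingshot. Several questions remain.

- Our classification allows arbitrary languages on the arcs, and a particular query with a slingshot may still be harmless. Which VPLs can replace $r^\#s^\#$ in Theorem 3.3?
- The TBoxes of Section 3 use disjunction. Where does the boundary lie for Horn ontologies such as $\mathcal{EL}$?
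- The existence of a slingshot can be checked in NP. Can it be checked in polynomial time?
- Our upper bounds use infinite trees. Which shapes have decidable entailment over finite models?
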